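# BUDGET-FREE BLOCK LIBRARIES FOR CHECKABLE SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to one logarithm and a factor $2^{O(K)}$, how many completion blocks a hard-budget search planner must store when there are $K$ hidden states. The cost-indexed construction of Anonymous (2026) guarantees a bracket of width $\epsilon$ at budget $B$ with $O_K(B^{K+1}\epsilon^{-K})$ records per bank. We show that $2^{O(K)}\epsilon^{-(K+1)/2}\log(1/\epsilon)$ blocks suffice. One such library serves every prior, every budget, and any number of diagnostics and refreshes, and the resulting policy never exceeds its budget. For fixed $K$, the library is computable in time polynomial in the input length and $1/\epsilon$. A packing argument shows that the exponent $(K+1)/2$ is optimal. With a bounded number of refreshes the logarithm disappears, and the optimal size is $2^{\Theta(K)}\epsilon^{-(K-1)/2}\min\{B,1/\epsilon\}$. The proofs combine a bound on increasing chains of convex bodies with an online block replacement that finances occasional overspending through randomly skipped blocks.

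## 1 INTRODUCTION

A planner that stores its retry plans has to anticipate both what it will believe and what it will be able to afford. Diagnostics change the first quantity, and every action changes the second. Storing separate plans at each cost handles both, but the stored object then grows with the budget. Refreshes add another difficulty: a loss that is harmless in one phase may be incurred in very many phases.

Anonymous (2026), cited below as CIB, reduces stationary retries to count blocks and shows that approximations of those blocks compose through refreshes. Its Theorems 4 and 5 allow one unit of error for each affordable completion. A bracket of width $\epsilon$ therefore uses local precision of order $\epsilon/B$ in the worst case. The grid then has up to $O_K(B^{K+1}\epsilon^{-K})$ records, and no uniform size bound is given for pruning. The lower bounds in CIB are $2^{\Omega(K)}$ and, separately, $\Omega(\epsilon^{-1/2})$.

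Our question is whether the library has to grow with the length of the search at all. It does not. Its size can be independent of the budget, the number of actions, the smallest success rate, and both quotas. For two hidden states, the bound falls from $O(B^3\epsilon^{-2})$ to $O(\epsilon^{-3/2}\log(1/\epsilon))$, and $\Omega(\epsilon^{-3/2})$ is necessary once $B\ge1/\epsilon$.

Optimal approximation of a single convex body is already understood (Naszódi et al., 2020), and it settles a single cost slice. Two further steps are needed here. First, nested slices can share their representatives at the optimal rate. Second, small losses over arbitrarily many phases can be repaired by replacements that sometimes cost more than the blocks they replace. The overspending can be controlled without knowing which banks or cost scales will appear later.

## 2 SEARCH INTERFACE AND THE OPTIMAL LIBRARY SIZE

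**Model.** We use the interface of CIB. The controller observes a bank, its remaining budget, and its diagnostic and refresh quotas $k,r$. A state $\ell\in\{1,\dots,K\}$ is hidden. Each bank offers finitely many actions with positive integer costs:

- A *completion* $d$ costs $c_d$ and succeeds with probability $s_d(\ell)$. On failure it reveals nothing further and changes neither the bank nor $\ell$.
- A *diagnostic* returns one of finitely many observations and changes neither the bank nor $\ell$.
- A *refresh* either succeeds or produces one of finitely many observations, a new bank, and a new hidden state.

Given the action, bank, and hidden state, an outcome is independent of the past. All laws are known. Let $V^*$ be the largest probability of success within the budget and quotas. We represent policies by finite trees in which every branch respects these limits.

The *menu* of a bank is its list $(c_d,s_d)_{d\le m}$. A *block* $n\in\mathbb N_0^m$ has cost and success vector
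$$c(n)=\sum_d c_dn_d,\qquad \alpha_n(\ell)=1-\prod_d(1-s_d(\ell))^{n_d}.$$

By Theorem 3 of CIB, $V^*$ is attained by a deterministic policy in which each phase consists of adaptive diagnostics, one block, and then a refresh or a stop. Indeed, postponing the completions on an all-failure branch to the end of their phase preserves the cost and statewise probability of that branch.

**Libraries.** A *library rule* assigns to each menu a finite set of blocks that includes the empty block. As with both oracles in CIB, the rule does not see the prior or the diagnostic and refresh laws. Let $L$ be the optimal value when each phase must take its block from the current library. This is the value of CIB's lower phase recursion on those blocks, and an executable deterministic policy attains it.

A rule is *$\epsilon$-accurate at $(B,r)$* if
$$L\le V^*\le L+\epsilon \tag{1}$$
in every $K$-state model, for every prior, every budget at most $B$, every diagnostic quota, and every refresh quota at most $r$. Thus one restricted recursion supplies both ends of a bracket. The size of a rule is the largest size of its libraries. Write $N(K,\epsilon,B,r)$ for the least size of an $\epsilon$-accurate rule. Setting $B$ or $r$ to $\infty$ asks for one rule that handles all finite values.

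Throughout, $C$ denotes an absolute constant that may change between occurrences.

**Theorem 1 (Library size).** *For all $K\ge1$, $0<\epsilon\le1/8$, $1\le B\le\infty$, and $0\le r\le\infty$,*
$$C^{-K}\epsilon^{-\frac{K+1}2}\min\{\epsilon B,1\}\ \le\ N(K,\epsilon,B,r)\ \le\ C^K\epsilon^{-\frac{K+1}2}\log\Bigl(1+\min\Bigl\{\epsilon B,\ r+1,\ \frac1\epsilon\Bigr\}\Bigr). \tag{2}$$
*For a rational menu of bit length $I$, a library meeting the upper bound can be computed deterministically in time $(I/\epsilon)^{O(K)}$.*

The two sides agree up to $2^{O(K)}$ whenever $r=O(1)$ or $B=O(1/\epsilon)$. In all other cases they differ by at most a further factor $\log(1/\epsilon)$. Sections 4 and 5 derive the theorem from statements proved in Appendices A–E.

## 3 THE RELATIONSHIP TO KERNELS AND PARETO SETS

**What existing tools give.** Block success vectors are the $\alpha$-vectors of partially observable planning (Smallwood & Sondik, 1973; Cassandra et al., 1997). Approximating their envelope at one cost is a polytope approximation problem. Its exponent $(K-1)/2$ goes back to Dudley (1974) and Bronshtein & Ivanov (1975), and reappears for $\epsilon$-kernels and regret-minimizing sets (Agarwal et al., 2004; 2017). Naszódi et al. (2020) obtain the prefactor $2^{O(K)}$. Applying these results at every cost leaves a factor $B$.

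Alternatively, cost can be treated as another objective. Approximate Pareto sets and their convex versions relax every objective (Papadimitriou & Yannakakis, 2000; Diakonikolas & Yannakakis, 2008), so they need not preserve affordability. One-exact Pareto sets do preserve it (Herzel et al., 2021, Theorem 1), but their size bound has exponent $K$ and depends on the numerical range.

Table 1: Blocks per bank for total loss $\epsilon$, with $K$ fixed. The second and third rows combine the cited results with the composition argument of Theorem 4. Positive success rates are at least $2^{-M}$.

| Construction | Refreshes | Size |
|---|---|---|
| Rounded grid (CIB) | Any number | $O(B^{K+1}\epsilon^{-K})$ |
| Optimal kernel at each cost | Any number | $O(B\epsilon^{-(K-1)/2})$ |
| One-exact Pareto set | Any number | $O(M^K\epsilon^{-K})$ |
| Theorem 1 | Bounded | $\Theta(\epsilon^{-(K-1)/2}\min\{B,1/\epsilon\})$ |
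| Theorem 1 | Any number | $O(\epsilon^{-(K+1)/2}\log(1/\epsilon))$ |

**What is borrowed, and what is added.** The model and normal form come from CIB. The two-pyramid estimate in Appendix A adapts the proof of Lemma 7 of Naszódi et al. (2020), who use it to construct a measure on the boundary of one body. We turn it into a potential for a growing body. Volume increments have also been used to analyze greedy polytope approximation (Kamenev, 1992).

Bundling copies of a weak item is familiar from unbounded knapsack (Jansen & Kraft, 2015). Declining requests at random to protect a capacity is familiar from online rounding (Alaei, 2014). Our additions are the bound for all cost thresholds at once, a replacement scheme whose loss is independent of the number of phases and cost scales, and the lower bound in (2).

## 4 ONE LIBRARY FOR ALL COST THRESHOLDS

As the budget increases, the convex hull of affordable success vectors grows. The next theorem limits how often it can grow noticeably, even in a single direction.

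**Theorem 2 (Increasing chains).** *Let $0<\eta\le1$. Suppose $P_0\subseteq P_1\subseteq\dots\subseteq P_h\subseteq RP_0$ are origin-symmetric convex bodies in $\mathbb R^D$, with $P_i\not\subseteq(1+\eta)P_{i-1}$ for every $i\ge1$. Then*
$$h\le C^D\eta^{-(D+1)/2}\log R.$$

Each step either adds substantial volume to the body or removes substantial volume from its polar. The ratio of these volumes is therefore a potential.

A *lottery* on a set of blocks is a random member $n'$ of that set. Inequalities between vectors are coordinatewise.

**Theorem 3 (Two kernels).** *Fix a menu and $0<\eta\le1$.*

*(a) For every real $g>0$, there is a set $\mathcal F(g)$ of at most $C^K\eta^{-(K-1)/2}$ blocks, each costing at most $g$, such that every block $n$ with $c(n)\le g$ has a lottery on $\mathcal F(g)$ with*
$$\mathbb E\alpha_{n'}\ge(1-\eta)\alpha_n. \tag{3}$$

*(b) For every $0<\tau\le1$, there is a set $\mathcal G(\tau)$ of at most $C^K\eta^{-(K+1)/2}\log(1+1/\tau)$ blocks such that every block $n$ has a lottery on $\mathcal G(\tau)$ with*
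$$c(n')\le c(n)\ \text{always},\qquad \mathbb E\alpha_{n'}\ge(1-\eta)\alpha_n-\eta\tau\mathbf 1. \tag{4}$$

Part (a) is the known single-slice bound, which we rederive from Theorem 2. Part (b) scans the blocks in order of cost and retains a block only when those already retained fail to approximate it. Appendix A proves both theorems.

## 5 COMPOSITION THROUGH ARBITRARILY MANY REFRESHES

**Replacing blocks online.** A *replacement scheme* receives blocks $n_1,n_2,\dots$, each with its menu. It answers $n_i$ with a block $n_i'$ from that menu's library, using only the inputs so far and its own randomness.

**Theorem 4 (Replacement composes).** *Let $\gamma\in[0,1]$. Suppose that, for every fixed input sequence with at most $r+1$ blocks and total cost at most $B$, a scheme satisfies*
$$\Pr\Bigl[\sum_i c(n_i')>\sum_i c(n_i)\Bigr]\le\delta,\qquad \mathbb E[\alpha_{n_i'}\mid\text{earlier randomness}]\ge(1-\gamma)\alpha_{n_i}-e_i\mathbf 1,$$
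*where the $e_i\ge0$ are nonrandom and sum to at most $e$. Then its library rule is $(\delta+\gamma+e)$-accurate at $(B,r)$.*

The new policy imitates an optimal one and stops if its next step is unaffordable. An overrun is thus counted as a failure and is never executed. Spending less than the original block is harmless, because no outcome law depends on the remaining budget. Appendix B gives the coupling.

**Few refreshes or a small budget.** From now on, put $\eta=\epsilon/53$. For finite $r$, use $\mathcal G(1/(r+1))$ with the lotteries in (4). Theorem 4 applies with $\delta=0$ and $\gamma=e=\eta$. This proves the upper bound in (2) with the term $r+1$.

For finite $B$, take the empty block and $\mathcal F(t)$ for each positive integer $t\le\min\{B,1/\epsilon\}$. A block of such a cost $t$ is replaced using (3). If $\epsilon B>1$, add $\mathcal G(1/(\epsilon B))$ for blocks costing more than $1/\epsilon$. At most $\epsilon B$ of these occur, so again $\delta=0$ and $\gamma=e=\eta$ are valid. Since $\min\{x,1\}\le2\log(1+x)$, this proves the upper bound with the term $\epsilon B$.

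**Removing both parameters.** The additive term in (4) accumulates over a long search. The next result eliminates it.

**Theorem 5 (A budget-free library).** *There is a library rule of size at most $C^K\eta^{-(K+1)/2}\log(1/\eta)$ with a scheme that satisfies the hypotheses of Theorem 4 for all finite input sequences, with $\gamma=5\eta$, $e=0$, and $\delta=48\eta$.*

The scheme skips each block with probability $\eta$ and records its cost as savings. When savings are ample, it uses a *balanced* lottery whose expected cost is at most the original cost. Otherwise it uses a *cautious* lottery that rarely exceeds the original cost. A union bound over cost scales would reintroduce $\log B$. Appendix C instead bounds the overrun probability by a sum that telescopes across all scales. Since $53\eta=\epsilon$, this proves the upper bound in (2) with the term $1/\epsilon$.

**Construction and optimality.** Use whichever of the three rules corresponds to the minimum in (2). The following statements complete Theorem 1.

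**Proposition 6 (Construction time).** *For a rational menu of bit length $I$, the selected library can be built deterministically in time $(I/\epsilon)^{O(K)}$.*

**Proposition 7 (Packing bound).** *For $0<\epsilon\le1/8$ and every $r\ge0$,*
$$N(K,\epsilon,B,r)\ge\min\Bigl\{\Bigl\lceil\frac B2\Bigr\rceil,\Bigl\lfloor\frac1{8\epsilon}\Bigr\rfloor\Bigr\}\,(8\pi\mathrm e\,\epsilon)^{-(K-1)/2}.$$

## 6 SCOPE, RELATED WORK, AND CONCLUSION

Online coresets also retain points irrevocably. The results of Woodruff & Yasuda (2022) and Makarychev et al. (2023) seek polynomial size in high dimension and accept a distortion that grows with the dimension. Theorem 2 concerns distortion $1+\eta$, where exponential size is unavoidable.

**What the bounds do not cover.** Theorem 1 concerns reusable libraries. Its lower bound does not constrain a solver specialized to one prior and one budget. Its upper bound makes the number of block choices in the phase recursion independent of $B$ and $m$, but that recursion can still be exponential in $k+r$. The constants are not optimized, and we make no empirical comparison with CIB's pruning. We leave open whether any part of the factor $\log(1/\epsilon)$ is necessary when both $B$ and $r$ are large.

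**Conclusion.** For a fixed number of hidden states, accuracy alone bounds the size of a reusable block library. The optimal exponent is $(K+1)/2$, regardless of how long the search runs or how often it refreshes.

## A INCREASING CHAINS AND KERNELS: COMPLETE PROOFS

### A.1 A VOLUME POTENTIAL

Write $|P|$ for volume and $P^\circ=\{y:y^\top x\le1\text{ for all }x\in P\}$ for the polar. We use two classical inequalities in $\mathbb R^D$.

- Every convex body with the origin in its interior satisfies $|P||P^\circ|\ge(CD)^{-D}$ (Bourgain & Milman, 1987; see Kuperberg, 2008, for the form without symmetry).
- Every origin-symmetric convex body satisfies $|P||P^\circ|\le(C/D)^D$ (Blaschke–Santaló; see Meyer & Pajor, 1990).

For $D=1$, Theorem 2 follows from $(1+\eta)^h\le R$. Assume $D\ge2$, and consider one step $P=P_{i-1}$, $P'=P_i$.

There is a point $a\in P'$ on the boundary of $(1+\eta)P$. Linear changes of coordinates preserve $|P'|/|P|$ and $|P'^\circ|/|P^\circ|$. Using a supporting hyperplane at $a/(1+\eta)$, choose coordinates $(x,s)\in\mathbb R^{D-1}\times\mathbb R$ in which
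$$a=(0,1+\eta),\qquad(0,1)\in P,\qquad P\subseteq\{s\le1\}.$$
Project $P$ from $a$ onto the hyperplane $s=1$. The image is $E\times\{1\}$, where
$$E=\Bigl\{\frac{\eta x}{1+\eta-s}:(x,s)\in P\Bigr\}.$$
The denominators are positive, so $E$ is a convex body. It contains the origin in its interior.

The pyramid with base $E\times\{1\}$ and apex $a$ lies in $P'\cap\{s\ge1\}$. Hence
$$p:=\frac{|P'\setminus P|}{|P|}\ge\frac{\eta|E|}{D|P|}.$$

Put $\lambda=\eta/(1+\eta)$. For $y\in\lambda E^\circ$ and $(x,s)\in P$,
$$y^\top x\le\lambda\,\frac{1+\eta-s}{\eta}=1-\frac{s}{1+\eta}.$$
Thus $\lambda E^\circ\times\{1/(1+\eta)\}\subseteq P^\circ$. Also $(0,1)\in P^\circ$. The pyramid with this base and apex has height $\lambda$. Its points above the base have inner product greater than one with $a$, so they lie outside $P'^\circ$. Hence
$$q:=\frac{|P^\circ\setminus P'^\circ|}{|P^\circ|}\ge\frac{\lambda^D|E^\circ|}{D|P^\circ|}.$$

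Apply the first classical inequality to $E$ and the second to $P$:
$$pq\ge\frac{\eta^{D+1}}{2^DD^2}\cdot\frac{|E||E^\circ|}{|P||P^\circ|}\ge C^{-D}\eta^{D+1}.$$
The ratio $|P|/|P^\circ|$ is multiplied in this step by
$$\frac{1+p}{1-q}\ge1+p+q\ge1+2\sqrt{pq}.$$
Its logarithm therefore increases by at least $C^{-D}\eta^{(D+1)/2}$. Since $P_h\subseteq RP_0$, the total increase is at most $2D\log R$. This proves Theorem 2. □

### A.2 ONE COST THRESHOLD

For a finite nonempty set $A$ of nonnegative vectors, let $P(A)$ be the convex hull of all coordinate sign changes of its members. A nonnegative vector belongs to $P(A)$ exactly when a convex combination of members of $A$ dominates it. Thus $x\in(1+\eta)P(A)$, for $x\ge0$, gives a lottery on $A$ whose mean is at least $x/(1+\eta)\ge(1-\eta)x$.

Take $A=\{\alpha_n:c(n)\le g\}$. Delete the coordinates that vanish throughout $A$, and let $D\le K$ coordinates remain. If $D\le1$, one point suffices. Otherwise initialize $A'$ with a maximizer of each coordinate. Then $P(A')$ contains the cross-polytope determined by the coordinate maxima, so $P(A)\subseteq D\,P(A')$.

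For $j=0,\dots,\lceil\log_2(1/\eta)\rceil$, put $\eta_j=2^{-j}$. In pass $j$, repeatedly add to $A'$ a point of $A$ outside $(1+\eta_j)P(A')$, until none remains. Theorem 2 applies with $R=D$ in pass zero and with $R=1+2\eta_j$ in each later pass. The final size is at most
$$D+C^D\log D+\sum_{j\ge1}2C^D\eta_j^{-(D-1)/2}.$$
The sum is geometric because $D\ge2$, and its last term has $\eta_j\ge\eta/2$. Keeping one block for each retained vector proves Theorem 3(a). □

### A.3 ALL COST THRESHOLDS

List all blocks in nondecreasing order of cost, starting with the empty block. Only finitely many have any given cost. Start with $A'=\{\tau\mathbf 1\}$, which represents the empty block. When $n$ is reached, retain it and add $\alpha_n+\tau\mathbf 1$ to $A'$ exactly when that vector lies outside $(1+\eta)P(A')$.

The initial body is $[-\tau,\tau]^K$, and every later body lies in $[-1-\tau,1+\tau]^K$. Theorem 2 with $R=1+1/\tau$ gives the size bound.

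Immediately after $n$ is processed, all retained blocks cost at most $c(n)$, and some lottery on them satisfies
$$\mathbb E\alpha_{n'}+\tau\mathbf 1\ge(1-\eta)(\alpha_n+\tau\mathbf 1).$$
Rearranging gives (4) and proves Theorem 3(b). □

## B FROM BLOCK REPLACEMENT TO AN EXECUTABLE POLICY

Fix a deterministic optimal policy $\pi$ in normal form. Define its *skeleton* by running its diagnostics and refreshes normally while declaring every completion a failure. The skeleton ends when $\pi$ stops or a refresh succeeds. It contains at most $r+1$ blocks $n_i$, used in hidden states $\ell_i$, and its total cost is within the budget.

Let $F$ indicate that no refresh in the skeleton succeeds, and put $a_i=\alpha_{n_i}(\ell_i)$. Failed completions leave all later outcome laws unchanged, so
$$1-V^*=\mathbb E\Bigl[F\prod_i(1-a_i)\Bigr].$$

Define $\pi'$ to follow the decision tree of $\pi$ while executing $n_i'$ in place of $n_i$. If its next diagnostic, whole block, or refresh is unaffordable, it stops. This is a feasible randomized library policy. Its position in the tree does not depend on the replacement blocks. We may therefore draw the entire skeleton first and the scheme's randomness independently afterward.

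Condition on the skeleton. Successive conditioning gives
$$\mathbb E\prod_i\bigl(1-\alpha_{n_i'}(\ell_i)\bigr)\le\prod_i\min\{1,\,1-(1-\gamma)a_i+e_i\}\le\prod_i\bigl(1-(1-\gamma)a_i\bigr)+e.$$
Moreover,
$$\prod_i\bigl(1-(1-\gamma)a_i\bigr)\le\prod_i(1-a_i)+\gamma.$$
To see this, take independent events with probabilities $a_i$ and cancel each independently with probability $\gamma$. If some event occurs but none survives, then the first occurring event was canceled. This has probability at most $\gamma$.

If $\sum_i c(n_i')\le\sum_i c(n_i)$, the whole modified skeleton is affordable, and so is every prefix. Thus $\pi'$ can fail only if this inequality is violated, or if $F=1$ and all replacement blocks fail. Averaging over skeletons bounds its failure probability by $1-V^*+\delta+\gamma+e$.

Finally, $\pi'$ is a mixture of deterministic library policies, so its success probability is at most $L$. This proves Theorem 4. □

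## C THE BUDGET-FREE LIBRARY AND ITS REPLACEMENT SCHEME

Throughout this appendix, $\tau=\eta^6/K^2$.

### C.1 ANCHORS AND COST WINDOWS

Fix a menu. Ignore states in which every completion has success probability zero, since all required inequalities are trivial there.

For each remaining state $\ell$, choose an *anchor* block $n^\ell$ that succeeds in state $\ell$ with probability at least $1/2$. Require its cost $T_\ell$ to be no greater than that of any block succeeding there with probability at least $3/5$. A cheapest block with success probability at least $1/2$ qualifies.

Every block $n$ satisfies
$$\alpha_n(\ell)\le\frac{2c(n)}{T_\ell}. \tag{5}$$
Indeed, if $a=\alpha_n(\ell)>0$, then $\lceil1/a\rceil\le2/a$ copies of $n$ succeed with probability at least $1-1/\mathrm e>3/5$.

Let $\Gamma$ consist of the numbers $\tau T_\ell$ and all integer powers of $1+\eta$ in
$$\bigcup_\ell\,[\eta\tau T_\ell,\ 2KT_\ell/\eta^2].$$
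The library contains $\mathcal G(\tau)$, the anchors, the sets $\mathcal F(g)$ for $g\in\Gamma$, and the blocks
$$\bar n(t)=\lceil\log_2(1/\eta)\rceil\sum_{\ell:T_\ell\le t}n^\ell\qquad(t>0).$$
There are at most $K+1$ distinct blocks $\bar n(t)$, and $|\Gamma|\le CK\eta^{-1}\log(K/\eta)$. By Theorem 3, the library has size at most $C^K\eta^{-(K+1)/2}\log(1/\eta)$.

### C.2 TWO LOTTERIES

For a nonempty block $n$ of cost $t$, define
$$T=\min\{T_\ell:T_\ell>t\},\qquad w=\max\{2t,\tau T\},$$
with $T=w=\infty$ if the set is empty. Call $w$ the *reach* of $n$.

**Lemma 8.** *The library supports the following lotteries, each satisfying $\mathbb E\alpha_{n'}\ge(1-4\eta)\alpha_n$.*

*(a) A cautious lottery, whose excess cost $X=\max\{0,c(n')-t\}$ satisfies*
$$\Pr[X>0]\le4K\tau t/w,\qquad\mathbb EX\le4Kt.$$

*(b) If $w<\infty$, a balanced lottery, with $\mathbb Ec(n')\le t$ and $c(n')\le w$ always.*

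*Proof of (a).* For each $\ell$ with $\alpha_n(\ell)<\tau$, select the anchor $n^\ell$ with probability $2\alpha_n(\ell)$. These probabilities sum to at most $2K\tau\le\eta$. With the remaining probability, use the lottery (4).

If $\alpha_n(\ell)<\tau$, its anchor alone contributes at least $\alpha_n(\ell)$. Otherwise, (4) contributes at least
$$(1-\eta)\bigl((1-\eta)\alpha_n(\ell)-\eta\tau\bigr)\ge(1-3\eta)\alpha_n(\ell).$$

Excess cost can arise only from a selected anchor with $T_\ell>t$. For such a state, (5) gives
$$\alpha_n(\ell)\le\min\{\tau,2t/T\}=2\tau t/w.$$
Summing the selection probabilities bounds $\Pr[X>0]$. Equation (5) also gives $\mathbb EX\le\sum_\ell2\alpha_n(\ell)T_\ell\le4Kt$.

*Proof of (b).* First suppose that some $g\in\Gamma$ lies in $[t,(1+\eta)t]$. Use the lottery (3) on $\mathcal F(g)$ with probability $1/(1+\eta)$, and the empty block otherwise. The expected cost is at most $t$, the maximum cost is at most $2t\le w$, and the expected success vector is at least $(1-2\eta)\alpha_n$.

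Now suppose there is no such $g$. Every interval $[t,(1+\eta)t]$ contains a power of $1+\eta$, so no state has $\eta\tau T_\ell\le t\le KT_\ell/\eta^2$. Each state is therefore either *cheap*, with $T_\ell<\eta^2t/K$, or *expensive*, with $T_\ell>t/(\eta\tau)$. Since $w<\infty$, the number $T$ is the least anchor cost of an expensive state. Put
$$g=\tau T>t/\eta,\qquad q=\lfloor g/t\rfloor,\qquad p=(1-\eta)t/g\le\eta.$$
With probability $p$, use the lottery (3) on $\mathcal F(g)$ for the repeated block $qn$. Otherwise use $\bar n(t)$.

The block $\bar n(t)$ consists of the anchors of the cheap states. It costs at most $\lceil\log_2(1/\eta)\rceil\eta^2t\le\eta t$. The lottery therefore has expected cost at most $pg+\eta t=t$ and maximum cost at most $w$.

In a cheap state, $\bar n(t)$ succeeds with probability at least $1-\eta$. The lottery then succeeds with probability at least $(1-\eta)^2$.

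In an expensive state, write $a=\alpha_n(\ell)$. By (5), $qa\le(g/t)(2t/T)=2\tau$, so
$$\alpha_{qn}(\ell)=1-(1-a)^q\ge qa-\tfrac12(qa)^2\ge(1-\tau)qa.$$
Also $pq\ge(1-\eta)(1-t/g)\ge(1-\eta)^2$. The expected success is at least $(1-\eta)^3(1-\tau)a\ge(1-4\eta)a$. □

### C.3 THE SCHEME

Empty blocks are returned unchanged, so consider a fixed sequence of nonempty blocks. Let $t_i$ and $w_i$ be their costs and reaches, each computed in its own menu. Draw independent Bernoulli variables $\xi_i$ of mean $\eta$, and set
$$S_i=\sum_{j\le i}\xi_jt_j,\qquad S_0=0.$$
At step $i$, the scheme acts as follows, with fresh randomness for each lottery.

1. If $\xi_i=1$, return the empty block.
2. If $\xi_i=0$ and $w_i\le\eta^2S_{i-1}$, use the balanced lottery.
3. Otherwise use the cautious lottery.

Conditional on all earlier randomness, the expected success vector is at least $(1-\eta)(1-4\eta)\alpha_{n_i}\ge(1-5\eta)\alpha_{n_i}$. It remains to bound the probability of an overrun.

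### C.4 AN OVERRUN BOUND ACROSS ALL COST SCALES

Let $S=\sum_i\xi_it_i$ and $S^{-i}=S-\xi_it_i$. Define
$$z_i=\frac{t_i}{\sqrt{(S_{i-1}+t_i)(S^{-i}+t_i)}},\qquad Z=\sum_i z_i.$$

**The mean of $Z$.** The variable $z_i$ is independent of $\xi_i$. When $\xi_i=1$,
$$z_i=\frac{S_i-S_{i-1}}{\sqrt{S_iS}}\le\frac{2(\sqrt{S_i}-\sqrt{S_{i-1}})}{\sqrt S}.$$
Hence $\sum_i\xi_iz_i\le2$, and
$$\eta\,\mathbb EZ=\mathbb E\sum_i\xi_iz_i\le2. \tag{6}$$

Now condition on all the $\xi_i$. This fixes the set $\mathcal I$ of balanced steps and the set $\mathcal J$ of cautious steps. Their lotteries are conditionally independent. Let $X_i$ be the excess cost at a cautious step, and put
$$W=\sum_{i\in\mathcal I}\bigl(c(n_i')-\mathbb E[c(n_i')\mid\xi]\bigr),\qquad X=\sum_{i\in\mathcal J}X_i.$$
Then
$$\sum_i c(n_i')-\sum_i t_i\le-S+W+X.$$
An overrun requires $W>S/2$ or $X>S/2$.

**Balanced steps.** If $\mathcal I$ is empty, $W>S/2$ is impossible. Otherwise $S>0$. For $i\in\mathcal I$, Lemma 8(b) bounds the variance of $c(n_i')$ by $t_iw_i\le\eta^2t_iS$. Since $t_i\le w_i\le S$ and $S^{-i}=S$, we also have $t_i/S\le2z_i$. Chebyshev's inequality gives
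$$\Pr[W>S/2\mid\xi]\le4\eta^2\sum_{i\in\mathcal I}\frac{t_i}{S}\le8\eta^2Z. \tag{7}$$

**Cautious steps.** Put $\mu_i=\min\{\tau/w_i,1/S\}$, with $1/0=\infty$. Split $\mathcal J$ according to which term attains this minimum. In the first group, apply a union bound to the events $X_i>0$. In the second, apply Markov's inequality to the sum of the $X_i$. Lemma 8(a) gives
$$\Pr[X>S/2\mid\xi]\le8K\sum_{i\in\mathcal J}t_i\mu_i.$$
A cautious step has $w_i\ge\max\{t_i,\eta^2S_{i-1}\}$. Consequently,
$$\mu_i\le\frac{2\tau}{\eta^2(S_{i-1}+t_i)}\qquad\text{and}\qquad\mu_i\le\frac1{\max\{t_i,S\}}\le\frac2{S+t_i}.$$
Take the geometric mean of these bounds and use $S^{-i}=S$. This yields
$$t_i\mu_i\le\frac{2\sqrt\tau}{\eta}\,z_i=\frac{2\eta^2}{K}\,z_i,$$
and hence
$$\Pr[X>S/2\mid\xi]\le16\eta^2Z. \tag{8}$$

By (6)–(8), the overrun probability is at most $24\eta^2\,\mathbb EZ\le48\eta$. This proves Theorem 5. □

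## D CONSTRUCTION WITHOUT ENUMERATING COSTS

We first compute a one-exact approximate Pareto set by the standard trimming method, then run the selections of Appendix A on that set. We may round $\epsilon$ down to a power of two, which changes only the constant in (2). Put $\sigma=\eta/20$.

**Candidates.** We construct $(I/\eta)^{O(K)}$ candidate blocks, including the empty block. Each has a rational surrogate $0\le\widetilde\alpha_n\le\alpha_n$ of polynomial bit length. Every block $n$ will have a candidate $n^*$ with
$$c(n^*)\le c(n),\qquad\widetilde\alpha_{n^*}\ge(1-\sigma)^5\alpha_n\ge(1-\eta/4)\alpha_n. \tag{9}$$

The *hazard* of action $d$ in state $\ell$ is $-\log(1-s_d(\ell))$. Hazards add within a block. By concavity of $1-\mathrm e^{-x}$, multiplying a hazard by $1-\sigma$ multiplies success by at least $1-\sigma$. Each of the following five steps loses at most this factor, and none increases cost.

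1. Cap every count at $2^M-1$, where $M$ is the least integer with $2^M-1\ge2^I\log(1/\sigma)$. Positive rates are at least $2^{-I}$. Any state affected by the cap therefore retains success at least $1-\sigma$.
2. Truncate action hazards at $\log(1/\sigma)$. Again, any affected state retains success at least $1-\sigma$.
3. Round these hazards down to rationals within relative error $\sigma$.
4. Write capped counts as subsets of the $mM$ items consisting of $2^j$ copies of action $d$, for $0\le j<M$. Process the items in order, extending each stored block with and without the current item. After each item, keep a cheapest block in each cell of a coordinatewise geometric hazard grid. The grid has ratio $1+\sigma/(mM)$ and a separate cell for zero. By induction, every subset has a stored representative of no greater cost whose hazards are at least $(1+\sigma/(mM))^{-mM}\ge1-\sigma$ times as large.
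5. Convert the stored hazards to success probabilities and round down within relative error $\sigma$.

Positive stored hazards lie between $2^{-I-1}$ and $m2^M\log(1/\sigma)$. Each coordinate therefore has polynomially many cells in $I/\eta$. This proves (9) and the bound on the number of candidates.

**Selection.** Run Appendices A.2 and A.3 on the candidate surrogates, with tolerance $\eta/2$. Those arguments use only nonnegative vectors, their costs, and the upper bound of one on each coordinate. Each membership test is a rational linear program. Combining their guarantees with (9) gives (3) and (4) for all blocks.

For the anchor $n^\ell$, take a cheapest candidate with $\widetilde\alpha(\ell)\ge1/2$. It meets the requirement of Appendix C.1 because $(1-\eta/4)\cdot3/5\ge1/2$.

The first two rules of Section 5 are selected only when $r+1\le1/\epsilon$ or $\epsilon B\le1/\epsilon$, respectively. Every selected rule thus uses polynomially many kernels, with parameters of polynomial bit length in $I/\epsilon$. This proves Proposition 6. □

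## E A LOWER BOUND IN DIMENSION, PRECISION, AND BUDGET

We stack copies of a quadratic scoring rule (Brier, 1950) at different costs. Put
$$D=K-1,\qquad J=\min\{\lceil B/2\rceil,\lfloor1/(8\epsilon)\rfloor\}.$$

Suppose first that $D\ge1$. Choose a maximal set $Y\subseteq[0,1]^D$ whose pairwise Euclidean distances exceed $\sqrt{4D\epsilon}$. Balls of that radius around $Y$ cover the cube. The unit ball has volume at most $(2\pi\mathrm e/D)^{D/2}$, so
$$|Y|\ge(8\pi\mathrm e\,\epsilon)^{-D/2}.$$

For $y\in Y$, define a prior and a score vector by
$$u_y=\Bigl(\frac{y_1}D,\dots,\frac{y_D}D,\ 1-\frac1D\sum_i y_i\Bigr),\qquad v_y=(2y_1,\dots,2y_D,0)-\frac{\|y\|^2}D\mathbf 1.$$
Then $v_y\in[-1,2]^K$ and
$$u_y^\top v_{y'}=\frac{\|y\|^2-\|y-y'\|^2}{D}.$$

For $1\le j\le J$ and $y\in Y$, create a completion with cost $J-1+j$ and success vector
$$s_{j,y}=\frac{j}{4J}\mathbf 1+\frac14(\mathbf 1+v_y)\in[0,1]^K.$$
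The model has no diagnostics or refreshes.

Consider prior $u_y$ and budget $J-1+j\le2J-1\le B$. Any two completions cost at least $2J$. The affordable nonempty blocks are therefore the single actions $(j',y')$ with $j'\le j$. If $(j',y')\ne(j,y)$, then
$$u_y^\top(s_{j,y}-s_{j',y'})=\frac{j-j'}{4J}+\frac{\|y-y'\|^2}{4D}>\epsilon.$$
The empty block loses at least $1/4>\epsilon$. An $\epsilon$-accurate library must therefore contain all $J|Y|$ actions.

For $K=1$, the same argument applies with a single index $y$ and $v_y=0$. This proves Proposition 7. Since $J\ge\min\{B,1/\epsilon\}/16$, it also proves the lower bound in Theorem 1. □
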